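\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\allowdisplaybreaks

\title{Minimax Optimal Coefficient-to-Basis Networks:\\ Sharp Generalization Rates for Every Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

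\begin{document}
\maketitle

\begin{abstract}
We determine the best possible generalization error for the operator learning problem addressed by the Coefficient-to-Basis Network (C2BNet). In this problem the operator is Lipschitz, the inputs have intrinsic dimension $d_1$, and the outputs lie within $\zeta$ of an unknown $d_2$-dimensional subspace. Zhang, Liu, Liao and Lin bounded the squared error from $n$ samples by $CD_1(\log D_1)n^{-2/(2+d_1)}\log^3n+8\zeta^2$, where $D_1$ is the size of the input grid. We find the minimax rate jointly in $n$, $d_2$, $\zeta$ and the noise covariance, with no logarithmic gap and with constants free of both grid sizes. A C2BNet trained with a clipped loss attains it for every noise distribution of finite variance, and least squares attains it for sub-Gaussian noise vectors. The gain can be a power of $n$. For fixed $d_2$, $\zeta=0$, $d_1\ge2$ and uncorrelated noise on at least $n^{2/d_1}$ output nodes, the error is of order $n^{-2/d_1}$, which is the optimal rate for noise-free data.
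\end{abstract}

\section{Introduction}
Many inverse problems ask for the map from an observed PDE solution to an unknown coefficient or initial state. Operator networks such as DeepONet \cite{Lu} and PCA-Net \cite{Bhat} learn such maps from examples by predicting the coefficients of the output in a basis. Without further structure, the error for Lipschitz operators cannot decay at any algebraic rate in the sample size \cite{AMP}. Algebraic rates become possible when the inputs have a low intrinsic dimension \cite{Chen,NI,LYCZL}.

Zhang, Liu, Liao and Lin \cite{ZLLL} observed that in inverse problems the outputs are often close to a low-dimensional linear space as well. Their C2BNet composes a ReLU network that produces $d_2$ coefficients with a trainable linear layer that stores a basis. Suppose that the inputs lie on a $d_1$-dimensional manifold in $\RR^{D_1}$, the outputs lie within $\zeta$ of a $d_2$-dimensional subspace, and the noise is sub-Gaussian at each node. Their main theorem bounds the squared generalization error by
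\begin{equation}\label{eq.old}
CD_1(\log D_1)\,n^{-\frac2{2+d_1}}\log^3n+8\zeta^2,
\end{equation}
where $C$ depends on $d_2$ in an unspecified way. The exponent $2/(2+d_1)$ can be attained with no assumption on the outputs, so \eqref{eq.old} does not show what is gained by learning a small basis.

The sharpest related results have the same exponent. In scalar regression with ReLU networks, the dependence on the ambient dimension was reduced in \cite{Jiao}. Logarithmic factors were removed by Ou and B\"olcskei \cite{OB} on an interval and by Nagler \cite{Nagler} on cubes. Adcock, Maier and Parhi \cite{AMP} obtain the minimax rate $n^{-2/(2+d_1)}$ for Hilbert-valued Lipschitz maps on a cube, with constants that depend on the covariance of the Gaussian noise. For infinite-dimensional product inputs, Liu \cite{Liu} finds the sharp dependence on the dimension of an unknown output subspace. The rates in that setting are logarithmic and do not depend on the noise spectrum.

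Low-rank structure has also been studied in multivariate regression \cite{BSW,Foygel,Brogat}. The closest result we know is due to Alquier and Marie \cite{AM}. They consider a rank-$k$ time series with $D$ components, a $\beta$-smooth trend, and sub-Gaussian noise that is independent across components. At $n$ equispaced times they bound the in-sample error by a multiple of $k/n+(k/(nD))^{2\beta/(2\beta+1)}$. Two terms of our rate extend their Lipschitz case. For heavy-tailed noise, truncation methods for linear low-rank regression give bounds with logarithmic factors in the dimension \cite{FWZ}.

This paper gives the exact rate for the problem of \cite{ZLLL}. Let $T$ be the trace of the noise covariance, let $\Lambda_k$ be the sum of its $k$ largest eigenvalues, and put $\bar d=\max\{d_1,2\}$. The rate is
\begin{equation}\label{eq.rate}
\cR_n=1\wedge\left[n^{-2/\bar d}+\min\left\{\Big(\frac Tn\Big)^{\frac2{2+d_1}},\ \Big(\frac{\Lambda_{d_2}}n\Big)^{\frac2{2+d_1}}+\frac{d_2T}n+\zeta^2\right\}\right].
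\end{equation}
The main results are the following.
\begin{itemize}
\item A C2BNet has error at most $C\cR_n$ for every input distribution and every noise of finite variance (Theorem \ref{thm.gen} and Corollary \ref{cor.rate}). The constant is free of $d_2$, $\zeta$, the noise and the grid sizes.
\item For sub-Gaussian noise vectors, one singular value decomposition and one convex projection suffice (Theorem \ref{thm.ls}). The rate is also attained without knowing $d_1$, $d_2$, $\zeta$ or the covariance (Theorem \ref{thm.adapt}).
\item For every covariance, $d_2$ and $\zeta$, no estimator improves on $\cR_n$ by more than a constant factor, even under Gaussian noise (Theorem \ref{thm.lower}).
\end{itemize}

Two obstacles have to be overcome. First, the usual comparison of empirical and population errors costs the complexity of the model divided by $n$, even without noise. This alone would force the exponent $2/(2+d_1)$. Second, analyses of low-rank estimators bound the spectral norm of a noise matrix, and second moments do not control this norm at the required level. We show that the norm is controlled after discarding a set of observations that is sparse at every spatial scale. A single multiscale inequality then shows that a Lipschitz error cannot concentrate either on the discarded observations or away from the sample.

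Section \ref{sec.prelim} collects definitions, and Section \ref{sec.method} describes the network and its training. Section \ref{sec.theory} states the theorems, Section \ref{sec.examples} evaluates the rate for several noise models, and Section \ref{sec.conclusion} concludes. The proofs are in the appendices.

\medskip\noindent{\bf Notations}: The spaces $\RR^{D_1}$ and $\RR^{D_2}$ carry fixed inner products, for example from quadrature rules, and both norms are written $\|\cdot\|$. Matrices are expressed in orthonormal coordinates. We write $\|F\|_\rho^2=\int\|F\|^2d\rho$ and $\|F\|_n^2=n^{-1}\sum_i\|F(x_i)\|^2$. The cardinality of $R$ is $|R|$, and $B(x,r)$ is an open ball. Unless stated otherwise, $C$ depends only on the parameters $d_1,A,M$ introduced below.

\section{Preliminary}\label{sec.prelim}
We use only one metric property of a manifold.

\begin{definition}[Packing condition]\label{def.pack}
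Let $d_1>0$ and $A\ge1$. A set $\cM\subset\RR^{D_1}$ satisfies the $(d_1,A)$ packing condition if $\sum_ir_i^{d_1}\le A$ for all finite families $z_i\in\cM$, $r_i\in(0,1]$ such that $\|z_i-z_j\|\ge\max\{r_i,r_j\}$ whenever $i\ne j$.
\end{definition}

In particular, for $h\le1$ an $h$-separated subset has at most $Ah^{-d_1}$ points. The condition holds for $[0,1]^{d_1}$ by comparing volumes. Up to a change of $A$, it passes to subsets, Lipschitz images and finite unions. Hence it holds for every compact $d_1$-dimensional $C^1$ manifold, with or without boundary.

The constant can be made explicit. Let $\omega_{d_1}$ be the volume of the unit ball. A smooth closed manifold of reach $\tau$ meets each ball of radius $r<\tau/2$ centered on it in volume at least $(1-r^2/4\tau^2)^{d_1/2}\omega_{d_1}r^{d_1}$ \cite[Lemma 5.3]{NSW}. Applying this to the disjoint balls $B(z_i,(1\wedge\tau)r_i/4)$ gives an $A$ that depends only on $d_1$, $\tau$ and the surface area.

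\begin{definition}[Multiscale partitions]\label{def.part}
Let $z_1,\dots,z_m\in\cM$, with repetitions allowed, and let $s\ge0$ be an integer. Scan the list and declare $z_i$ a center if it is at distance at least $2^{-s}$ from all earlier centers. Assign each index $i$ to the center nearest to $z_i$, taking the earliest center in case of a tie. The resulting partition of $\{1,\dots,m\}$ is denoted by $\cP_s$.
\end{definition}

Each point is within $2^{-s}$ of its center, and equal points share a cell. Under the packing condition, $|\cP_s|\le A2^{sd_1}$.

A ReLU network is an alternating composition of affine maps and the entrywise map $\ReLU(t)=\max\{t,0\}$. Following \cite{ZLLL}, a \emph{C2BNet with $k$ coefficients} is a map $f_{basis}\circ f_{coef}$, where $f_{coef}:\RR^{D_1}\to\RR^k$ is a ReLU network and $f_{basis}:\RR^k\to\RR^{D_2}$ is linear.

\section{A stable C2BNet for operator learning}\label{sec.method}
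Let $\Psi:\mathcal X\to\mathcal Y$ be the unknown operator. Let $S_{\mathcal X}$ and $S_{\mathcal Y}$ be the discretizations, and let $D_{\mathcal X}$ recover an input from its discretization. As in \cite{ZLLL}, the target is $f=S_{\mathcal Y}\circ\Psi\circ D_{\mathcal X}$, defined on the set $\cM$ of discretized inputs. We observe
\[
y_i=f(x_i)+\xi_i\in\RR^{D_2},\qquad x_i\sim\rho,\qquad i=1,\dots,n.
\]

Fix $M>0$. Let $\cG_k$ be the set of $M$-Lipschitz maps $g:\cM\to\RR^{D_2}$ with $\sup\|g\|\le M$ whose values span a space of dimension at most $k$. Low-dimensional output structure is described by the class
\[
\cH(d_2,\zeta)=\Big\{f\in\cG_{D_2}:\ \sup_{x\in\cM}\operatorname{dist}(f(x),V)\le\zeta\text{ for some subspace $V$ with }\dim V\le d_2\Big\},
\]
where $d_2\ge1$ and $\zeta\ge0$. The subspace $V$ is unknown.

\subsection{Network architecture}\label{sec.arch}
Let $c_1,\dots,c_N\in\cM$ be points at mutual distance at least $h>0$, called anchors. For $0<\eta\le h^2/3$ define
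\[
\alpha_a(x)=2\langle x,c_a\rangle-\|c_a\|^2,\qquad m_a=\max_{b\le a}\alpha_b,\qquad t_a=\ReLU\Big(1-\frac{m_N-m_a}\eta\Big),\qquad \phi_a=t_a-t_{a-1},
\]
with $t_0=0$. The trainable parameter ranges over the compact set
\[
\cV_k=\big\{v\in(\RR^{D_2})^N:\ \|v_a\|\le M,\ \ \|v_a-v_b\|\le M\|c_a-c_b\|\ \text{ for all }a,b,\ \ \dim\operatorname{span}\{v_a\}\le k\big\},
\]
and the network is $F_v=\sum_a\phi_av_a$. Choosing $v$ amounts to training the last layer of $f_{coef}$ together with $f_{basis}$. The scheme of fitting Lipschitz values and then extending them is familiar from regression in metric spaces \cite{GKK}.

Given the data and an integer $S\ge0$, we set $h=2^{-S}$ and take as anchors the centers of $\cP_S$ for the list $x_1,\dots,x_n$. Let $a(i)$ be the anchor assigned to $i$, and put $I_a=\{i:a(i)=a\}$. We let $\eta$ be the minimum of $h^2/3$ and all positive numbers of the form $m_N(x_i)-m_a(x_i)$.

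\subsection{Training with a clipped loss}\label{sec.train}
We first divide the sample into groups, so that no group dominates its neighborhood at any scale. Let $\widetilde\cP_s$ be the partitions of the list $c_{a(1)},\dots,c_{a(n)}$, and let $R_s(a)\in\widetilde\cP_s$ be the cell containing $I_a$. Put
\[
\ell_s=2^{13}(S-s+1),\qquad q_a=\min_{0\le s\le S}\big\lceil|R_s(a)|/\ell_s\big\rceil .
\]
Split each $I_a$, in the order of the indices, into $\lceil|I_a|/q_a\rceil$ nonempty groups of size at most $q_a$. Call the groups $Q_1,\dots,Q_J$. Group $j$ has anchor $a_j$, weight $p_j=|Q_j|/n$ and mean response $\bar y_j$. Numerical constants have not been optimized.

The estimator is $\widehat F=F_{\widehat v}$, where $\widehat v$ minimizes over $\cV_k$ the loss
\begin{equation}\label{eq.loss}
\cL(v)=\max_{w\in\cV_k-\cV_k}\ \sum_{j=1}^Jp_j\Big[\min\big\{\|w_{a_j}\|^2,\ |\langle w_{a_j},\bar y_j-v_{a_j}\rangle|\big\}-\tfrac14\|w_{a_j}\|^2\Big].
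\end{equation}
This loss measures the correlation of the residual with possible corrections $w$, and it caps the influence of each group. It is in the spirit of the truncated min-max estimator of Audibert and Catoni \cite{AC}. The loss is continuous, so a minimizer exists. All minimizers in this paper are chosen measurably.

\section{Approximation, generalization and optimality of C2BNet}\label{sec.theory}
We make one assumption on the inputs and one on the noise.

\begin{assumption}\label{as.input}
The set $\cM$ is compact, has diameter at most $1$, and satisfies the $(d_1,A)$ packing condition. The probability measure $\rho$ on $\cM$ is arbitrary.
\end{assumption}

\begin{assumption}\label{as.noise}
The pairs $(x_i,\xi_i)$ are i.i.d., with $\EE[\xi_i\mid x_i]=0$ and $\EE[\xi_i\xi_i^\top\mid x_i]\preceq\Sigma$ for a fixed matrix $\Sigma$.
\end{assumption}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. We set $\Lambda_k=\sum_{l\le k}\lambda_l$ and $T=\tr\Sigma$.

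The setting of \cite{ZLLL} is a special case. There the error is measured in the norm $\|y\|^2=D_2^{-1}\sum_ly_l^2$. A compact input manifold satisfies Assumption \ref{as.input} after rescaling. Noise with variance proxy $\sigma^2$ at each node satisfies Assumption \ref{as.noise} with $T\le\sigma^2$. Let $\mathrm{Proj}$ be the projection onto the $d_2$ basis functions of \cite{ZLLL}. Then $g=S_{\mathcal Y}\circ\mathrm{Proj}\circ\Psi\circ D_{\mathcal X}$ is bounded and Lipschitz, so for a suitable $M$,
\begin{equation}\label{eq.source}
g\in\cG_{d_2}\qquad\text{and}\qquad\sup\|f-g\|\le\zeta .
\end{equation}
If $S_{\mathcal Y}$ is Lipschitz on $\mathcal Y$, then also $f\in\cH(d_2,\zeta)$ for a suitable $M$.

\subsection{Approximation theory}
The first result says that the network interpolates its parameters and cannot move quickly away from them.

\begin{theorem}\label{thm.approx}
Let the anchors be $h$-separated, let $0<\eta\le h^2/3$, and let $v\in\cV_k$. Then $F_v$ is a C2BNet with $k$ coefficients. Its coefficient network has $\lceil\log_2N\rceil+1$ hidden layers of width at most $3N$, and $O(N(D_1+k+\log N))$ nonzero parameters. Moreover $\sup\|F_v\|\le M$ and
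\begin{equation}\label{eq.stable}
\|F_v(x)-v_a\|\le3M\|x-c_a\|\qquad\text{for all }x\in\RR^{D_1},\ 1\le a\le N .
\end{equation}
For the data-dependent anchors and $\eta$ of Section \ref{sec.arch}, we also have $F_v(x_i)=v_{a(i)}$ for all $i$.
\end{theorem}

The proof is in Appendix \ref{pf.approx}. As a consequence, let $h\le 1$, let the anchors be a maximal $h$-separated subset of $\cM$, and let $v_a=g(c_a)$ with $g\in\cG_k$. Then $N\le Ah^{-d_1}$ and $\sup_{\cM}\|F_v-g\|\le4Mh$. For generalization, the important point is that \eqref{eq.stable} holds for every member of the class, including the trained one.

\subsection{Generalization error}
For $k\ge1$, let $S_k$ be the largest integer $S\in[0,\lceil\log_2n\rceil]$ with $2^{S(2+d_1)}\Lambda_k\le n$. Set $S_k=0$ if there is none. Our main theorem is an oracle inequality that requires no regularity of $f$.

\begin{theorem}\label{thm.gen}
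Suppose Assumptions \ref{as.input} and \ref{as.noise} hold and $\|f\|_\rho<\infty$. For all $n,k\ge1$, the C2BNet obtained from \eqref{eq.loss} with $S=S_k$ satisfies $\EE\|\widehat F-f\|_\rho^2\le C\,\cE_k(f)$, where
\begin{equation}\label{eq.oracle}
\cE_k(f)=\inf_{g\in\cG_k}\|f-g\|_\rho^2+\Big(\frac{\Lambda_k}n\Big)^{\frac2{2+d_1}}+\frac{kT}n+n^{-2/\bar d}.
\end{equation}
The constant $C$ depends only on $d_1$, $A$ and $M$.
\end{theorem}

The proof is in Appendix \ref{pf.gen}. The first term of \eqref{eq.oracle} is the error of using only $k$ basis functions. The second is the cost of learning the coefficients, and it involves only the noise that fits in $k$ directions. The third is the cost of learning the basis. It involves all of the noise, but at a parametric rate. The last term comes from the gaps between the sampled inputs.

By \eqref{eq.source}, under the hypotheses of \cite{ZLLL} the choice $k=d_2$ gives the bound
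\[
C\Big[(\Lambda_{d_2}/n)^{\frac2{2+d_1}}+d_2\sigma^2/n+n^{-2/\bar d}+\zeta^2\Big],\qquad\text{where }\Lambda_{d_2}\le\sigma^2 .
\]
Here the factor in front of $\zeta^2$ is $C$, whereas it is $8$ in \eqref{eq.old}. When $f$ itself is Lipschitz, a larger $k$ removes this error floor altogether.

\begin{corollary}\label{cor.rate}
Suppose Assumptions \ref{as.input} and \ref{as.noise} hold. There is $k\le n$, depending only on $n,d_1,d_2,\zeta$ and $\Sigma$, for which the estimator of Theorem \ref{thm.gen} satisfies
\[
\sup_{f\in\cH(d_2,\zeta)}\EE\|\widehat F-f\|_\rho^2\le C\cR_n .
\]
\end{corollary}

The proof is in Appendix \ref{pf.cor}. We next consider the squared loss used in \cite{ZLLL}. For $w\in(\RR^{D_2})^N$ write $\|w\|_n^2=n^{-1}\sum_i\|w_{a(i)}\|^2$. Let $\bar y^\circ_a$ be the mean response on $I_a$.

\begin{theorem}\label{thm.ls}
In the setting of Theorem \ref{thm.gen}, define $\widehat v$ instead in either of the following ways.
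\begin{itemize}
\item[(a)] Minimize $n^{-1}\sum_i\|F_v(x_i)-y_i\|^2$ over $v\in\cV_k$.
\item[(b)] Take a best approximation of $\bar y^\circ$ of rank at most $k$, and project it onto the convex set $\cV_{D_2}$. Both steps use the norm $\|\cdot\|_n$.
\end{itemize}
Then $\widehat v\in\cV_k$. If $\EE[e^{\langle z,\xi_i\rangle}\mid x_i]\le e^{z^\top\Sigma z/2}$ for all $z$, then $\EE\|F_{\widehat v}-f\|_\rho^2\le C\cE_k(f)$. Without this condition, the same bound holds with $T$ in place of $\Lambda_k$ in both $S_k$ and $\cE_k$.
\end{theorem}

The proof is in Appendix \ref{pf.ls}. Sub-Gaussian tails at each node do not imply the stated condition with $\Sigma$ comparable to the covariance. This is why we use the clipped loss to reach the sharp rate for all noise allowed in \cite{ZLLL}.

The parameters $S$ and $k$ can be selected from the data.

\begin{theorem}\label{thm.adapt}
There is an estimator $\widehat F$ that uses only $M$ and $2n$ observations, returns a C2BNet, and has the following property. If Assumptions \ref{as.input} and \ref{as.noise} hold, $\|f\|_\rho<\infty$ and $\lambda_1\le\sqrt n$, then
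\[
\EE\|\widehat F-f\|_\rho^2\le C\min_{1\le k\le n}\cE_k(f).
\]
Its error is at most $C\cR_n$ on all the classes $\cH(d_2,\zeta)$ simultaneously.
\end{theorem}

The estimator is a hold-out rule. It is constructed and analyzed in Appendix \ref{pf.adapt}.

\subsection{Minimax lower bound}
Call a probability measure $\rho_0$ on $\cM$ \emph{regular} if there is $A_0\ge1$ such that
\[
A_0^{-1}r^{d_1}\le\rho_0(B(x,r))\le A_0r^{d_1}\qquad\text{for all }x\in\cM,\ 0<r\le1 .
\]
The normalized volume of a compact smooth manifold is regular. For noise $N(0,\Sigma)$ independent of the inputs, define
\[
\mathfrak R(\rho)=\inf_{\widehat F}\ \sup_{f\in\cH(d_2,\zeta)}\EE\|\widehat F-f\|_\rho^2 .
\]
The infimum is over all estimators based on $n$ observations. They may use $\rho$, $\Sigma$, $d_2$ and $\zeta$.

\begin{theorem}\label{thm.lower}
Suppose $\cM$ satisfies Assumption \ref{as.input} and carries a regular measure $\rho_0$. There is $c=c(d_1,A_0,M)>0$ such that, for all $n,D_2,d_2\ge1$, $\zeta\ge0$ and $\Sigma\succeq0$,
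\[
\sup_\rho\mathfrak R(\rho)\ge c\,\cR_n .
\]
If $d_1\ge2$, then already $\mathfrak R(\rho_0)\ge c\,\cR_n$.
\end{theorem}

The proof is in Appendix \ref{pf.lower}. Together with Corollary \ref{cor.rate}, the theorem shows that \eqref{eq.rate} is the minimax rate. It also shows that, up to constants, no noise with covariance $\Sigma$ is harder than Gaussian noise.

\section{Examples}\label{sec.examples}
In this section $\|y\|^2=D_2^{-1}\sum_ly_l^2$, and $\sigma>0$ is fixed.

\subsection{Fully correlated noise}
Suppose one random shift of variance $\sigma^2$ is added at all nodes. Then $\Lambda_1=T=\sigma^2$, and $\cR_n\asymp n^{-2/(2+d_1)}$ for all $d_2$ and $\zeta$. This is the hardest covariance with trace $\sigma^2$. The exponent in \eqref{eq.old} is correct here, while the factor $D_1\log D_1\log^3n$ and the term $8\zeta^2$ are not needed.

\subsection{Uncorrelated noise}
Suppose the errors at the nodes are uncorrelated and have variance $\sigma^2$. They need not be independent. Then $\EE\langle z,\xi_i\rangle^2=\sigma^2\|z\|^2/D_2$, so $T=\sigma^2$ and $\Lambda_{d_2}=\sigma^2d_2/D_2$ for $d_2\le D_2$. For fixed $d_2$ and $\zeta=0$,
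\[
\cR_n\asymp(nD_2)^{-\frac2{2+d_1}}+n^{-2/\bar d}.
\]
Refining the output grid therefore lowers the error until it reaches $n^{-2/\bar d}$, although the basis layer has more and more parameters. For $d_1=4$ and $D_2\ge\sqrt n$ the rate is $n^{-1/2}$, compared with $n^{-1/3}\log^3n$ in \eqref{eq.old}. Without output structure, that is for $d_2=D_2$, the minimax rate remains $n^{-2/(2+d_1)}$ on every grid. The improvement is thus due to the small basis.

\subsection{Noise-free data}
Training pairs produced by a forward solver have exact labels, so $\Sigma=0$. Then $\cR_n=n^{-2/\bar d}$ for all $d_2$ and $\zeta$. Faster rates for noiseless scalar regression are known \cite{KK}. The previous example shows that the same rate can hold with noise of constant size at every node.

\section{Conclusion}\label{sec.conclusion}
We have identified the minimax error for Lipschitz operators with low-dimensional inputs and outputs near an unknown subspace, and shown that C2BNet attains it under a second-moment condition. Our network class differs from that of \cite{ZLLL}. Its hidden layers are built from the training inputs, its first layer has $O(ND_1)$ weights, and a Lipschitz constraint replaces the bounds on the weights. We do not claim the rate for least squares over the class of \cite{ZLLL}. We also do not know a polynomial-time method that attains it for all noise of finite variance.

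\appendix
\section*{Appendix}
\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm.approx}}\label{pf.approx}
\begin{proof}
Start from the affine functions $\alpha_a$. In round $r=0,1,\dots$, replace entry $a$ by the maximum of entries $a$ and $\max\{1,a-2^r\}$. After $\lceil\log_2N\rceil$ rounds the entries are the $m_a$. Since
\[
\max\{p,q\}=\ReLU(p-q)+\ReLU(q)-\ReLU(-q),
\]
each round is one hidden layer with $3N$ units. One more layer computes the $t_a$. Every hidden unit after the first layer has at most six incoming weights. Write $v_a=E\theta_a$ with $E\in\RR^{D_2\times k}$ and $\theta_a\in\RR^k$. Taking $f_{coef}=\sum_a\phi_a\theta_a$ and $f_{basis}=E$ gives the stated architecture.

Since $0=t_0\le t_1\le\dots\le t_N=1$, the $\phi_a$ are nonnegative and sum to one. Hence $\sup\|F_v\|\le M$.

Fix $x$ and put $\delta=\min_a\|x-c_a\|$. Suppose $\phi_b(x)>0$. Then $m_b(x)=\alpha_b(x)$ and $t_b(x)>0$. As $\alpha_b(x)=\|x\|^2-\|x-c_b\|^2$, this gives $\|x-c_b\|^2<\delta^2+\eta$. We claim that $\|x-c_b\|\le2\delta$. Otherwise $c_b$ is not a nearest anchor, so $h\le\|x-c_b\|+\delta<\frac32\|x-c_b\|$. Then
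\[
\|x-c_b\|^2-\delta^2>\tfrac34\|x-c_b\|^2>h^2/3\ge\eta,
\]
a contradiction. It follows that $\|c_b-c_a\|\le3\|x-c_a\|$, and so $\|v_b-v_a\|\le3M\|x-c_a\|$, for every $a$. Averaging with the weights $\phi_b(x)$ proves \eqref{eq.stable}.

Finally, $a(i)$ is the first index that maximizes $\alpha_a(x_i)$. By the choice of $\eta$, we have $t_a(x_i)=0$ for $a<a(i)$ and $t_a(x_i)=1$ for $a\ge a(i)$. Thus $F_v(x_i)=v_{a(i)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.gen}}\label{pf.gen}
We use three lemmas, which are proved in Appendix \ref{pf.lemmas}. In the first, part (i) uses a packing argument of the kind known for nearest-neighbor distances \cite{LLC}. Part (ii) is a one-sided relative of the multiscale bounds for transport distances, see \cite{WB}.

\begin{lemma}\label{lem.multi}
Under Assumption \ref{as.input}, let $\cP_s$ be the partitions of a list $z_1,\dots,z_m\in\cM$.
\begin{itemize}
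\item[(i)] For each $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, such that
\[
\sum_{s\ge0}4^{-s}\sum_{R\in\cP_s}|R|e^{-\gamma|R|}\le C_\gamma A\,m^{1-2/\bar d}.
\]
\item[(ii)] Let $\nu,\mu$ be finite nonnegative measures on $\{1,\dots,m\}$. If $0\le\varphi_i\le K$ and $|\varphi_i-\varphi_j|\le K\|z_i-z_j\|$ for all $i,j$, then
\[
\sum_i\nu_i\varphi_i^2\le4\sum_i\mu_i\varphi_i^2+48K^2\sum_{s\ge0}4^{-s}\sum_{R\in\cP_s}\big(\nu(R)-\mu(R)\big)_+ .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem.pop}
Under Assumption \ref{as.input}, there is $W=W(x_1,\dots,x_n)\ge0$ with $\EE W\le Cn^{-2/\bar d}$ such that, for every $K>0$ and every $K$-Lipschitz $\varphi:\cM\to[0,K]$,
\[
\|\varphi\|_\rho^2\le12\|\varphi\|_n^2+K^2W .
\]
\end{lemma}

The third lemma is an anisotropic version of a result of Charikar, Steinhardt and Valiant \cite[Proposition B.1]{CSV}. Its proof follows their sequential use of the barrier method of \cite{BSS}, see also \cite{SV}. Here the barrier moves in the direction of $\Sigma$.

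\begin{lemma}\label{lem.barrier}
Let $Z_1,\dots,Z_J$ be independent with $\EE Z_jZ_j^\top\preceq\Sigma$, and let $0<\delta<1$. There are $b_j=b_j(Z_1,\dots,Z_j)\in\{0,1\}$ such that, almost surely,
\[
\PP(b_j=1\mid Z_1,\dots,Z_{j-1})\le\delta\qquad\text{and}\qquad\sum_{j=1}^J(1-b_j)Z_jZ_j^\top\preceq\frac4\delta\,(TI+J\Sigma).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.gen}]
Fix $g\in\cG_k$, and let $\cE$ denote the right side of \eqref{eq.oracle} with the infimum replaced by $\|f-g\|_\rho^2$. Put $v^*_a=g(c_a)$, so that $v^*\in\cV_k$, and put $\widehat w=\widehat v-v^*$.

\medskip\noindent{\bf Reduction to $\cL(v^*)$.}
For each group,
\[
\|\widehat w_{a_j}\|^2\le|\langle\widehat w_{a_j},\bar y_j-v^*_{a_j}\rangle|+|\langle\widehat w_{a_j},\bar y_j-\widehat v_{a_j}\rangle| .
\]
This remains true when both terms on the right are capped at $\|\widehat w_{a_j}\|^2$. Multiply by $p_j$, sum over $j$, and use $\widehat w$ as the test vector in \eqref{eq.loss}. This gives
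\begin{equation}\label{eq.basic}
\tfrac12\|\widehat w\|_n^2\le\cL(v^*)+\cL(\widehat v)\le2\cL(v^*).
\end{equation}

Condition on the inputs, which determine the groups. Write $\bar y_j-v^*_{a_j}=\beta_j+|Q_j|^{-1/2}Z_j$, where
\[
\beta_j=\frac1{|Q_j|}\sum_{i\in Q_j}\big(f(x_i)-g(c_{a_j})\big),\qquad Z_j=|Q_j|^{-1/2}\sum_{i\in Q_j}\xi_i .
\]
The $Z_j$ are conditionally independent, with second moment matrices at most $\Sigma$. Let $b_j$ be given by Lemma \ref{lem.barrier} with $\delta=1/64$. These variables enter only the analysis.

Take $w\in\cV_k-\cV_k$, and let $P$ be the orthogonal projection onto the span of its entries. Its rank is at most $2k$. If $b_j=1$, we bound the minimum in \eqref{eq.loss} by $\|w_{a_j}\|^2$. If $b_j=0$, we bound it by
\[
\|w_{a_j}\|\big(\|\beta_j\|+|Q_j|^{-1/2}\|PZ_j\|\big)\le\tfrac18\|w_{a_j}\|^2+4\|\beta_j\|^2+4\|PZ_j\|^2/|Q_j| .
\]
Therefore
\begin{equation}\label{eq.decomp}
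\cL(v^*)\le4\underbrace{\sum_jp_j\|\beta_j\|^2}_{\rm T_1}
+4\underbrace{\max_{\operatorname{rank}P\le2k}\frac1n\sum_j(1-b_j)\|PZ_j\|^2}_{\rm T_2}
+\underbrace{\max_{w\in\cV_k-\cV_k}\sum_jp_j\big(b_j-\tfrac18\big)\|w_{a_j}\|^2}_{\rm T_3}.
\end{equation}

\noindent{\bf Bounding ${\rm T_1}$.}
Jensen's inequality and $\|x_i-c_{a(i)}\|\le2^{-S}$ give ${\rm T_1}\le2\|f-g\|_n^2+2M^24^{-S}$.

\medskip\noindent{\bf Bounding ${\rm T_2}$.}
We have $1/q_a\le\sum_{s\le S}\ell_s/|R_s(a)|$, and each cell of $\widetilde\cP_s$ is a union of sets $I_a$. Hence
\[
J\le N+\sum_a\frac{|I_a|}{q_a}\le N+\sum_{s=0}^S\ell_s|\widetilde\cP_s|\le A2^{Sd_1}+2^{13}A\sum_{s=0}^S(S-s+1)2^{sd_1}\le C2^{Sd_1}.
\]
Since $\tr(P\Sigma)\le\Lambda_{2k}\le2\Lambda_k$, Lemma \ref{lem.barrier} yields
\[
{\rm T_2}\le\frac{512(kT+J\Lambda_k)}n\le C\,\frac{kT+2^{Sd_1}\Lambda_k}n .
\]

\noindent{\bf Bounding ${\rm T_3}$.}
Apply Lemma \ref{lem.multi}(ii) to the list $c_{a(1)},\dots,c_{a(n)}$. Take $\varphi_i=\|w_{a(i)}\|$, $K=2M$, $\mu_i=1/32$, and $\nu_i=b_j$ for $i\in Q_j$. We obtain
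\[
{\rm T_3}\le\frac{192M^2}n\sum_{s\ge0}4^{-s}\sum_{R\in\widetilde\cP_s}|R|\,\mathbf 1\{\nu(R)>|R|/32\}.
\]
Let $s\le S$, $R\in\widetilde\cP_s$ and $q=\lceil|R|/\ell_s\rceil$. The cell $R$ is a union of groups of size at most $q$, so $\sum_{Q_j\subset R}|Q_j|^2\le q|R|$. In $\nu(R)=\sum_{Q_j\subset R}|Q_j|b_j$, the $j$th term lies in $[0,|Q_j|]$ and has mean at most $|Q_j|/64$ given the past. Also $|R|/q\ge\min\{|R|,\ell_s/2\}$. Conditionally on the inputs, the Azuma--Hoeffding inequality gives
\[
\PP\big(\nu(R)>|R|/32\big)\le\exp\Big(-\frac{2(|R|/64)^2}{q|R|}\Big)=e^{-2^{-11}|R|/q}\le e^{-2^{-11}|R|}+e^{-2(S-s)} .
\]
For $s>S$ we bound the indicator by one. By Lemma \ref{lem.multi}(i) and $4e^{-2}<1$,
\[
\EE{\rm T_3}\le C\Big(n^{-2/\bar d}+\sum_{s\le S}4^{-s}e^{-2(S-s)}+\sum_{s>S}4^{-s}\Big)\le C\big(n^{-2/\bar d}+4^{-S}\big).
\]

\noindent{\bf Combining the three bounds.}
If $\Lambda_k\le n$, the choice $S=S_k$ gives
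\[
2^{Sd_1}\Lambda_k/n\le(\Lambda_k/n)^{\frac2{2+d_1}},\qquad4^{-S}\le n^{-2}+4(\Lambda_k/n)^{\frac2{2+d_1}}.
\]
If $\Lambda_k>n$, then $S=0$ and $1+\Lambda_k/n\le2kT/n$. In both cases $4^{-S}+2^{Sd_1}\Lambda_k/n\le C\cE$. Thus \eqref{eq.basic} and \eqref{eq.decomp} imply
\begin{equation}\label{eq.emp}
\EE\|\widehat w\|_n^2+4^{-S}\le C\cE .
\end{equation}

\noindent{\bf Passing to the population error.}
Define on $\cM$ the function
\begin{equation}\label{eq.phi}
\varphi(x)=\min_a\big(\|\widehat w_a\|+4M\|x-c_a\|\big).
\end{equation}
It is $4M$-Lipschitz and takes values in $[0,6M]$. By \eqref{eq.stable} and the Lipschitz property of $g$, we have $\|\widehat F(x)-g(x)\|\le\varphi(x)$. Also $\varphi(x_i)\le\|\widehat w_{a(i)}\|+4M2^{-S}$. Lemma \ref{lem.pop} and \eqref{eq.emp} give
\begin{equation}\label{eq.phibound}
\EE\|\varphi\|_\rho^2\le C\cE .
\end{equation}
Hence $\EE\|\widehat F-f\|_\rho^2\le2\EE\|\varphi\|_\rho^2+2\|f-g\|_\rho^2\le C\cE$. It remains to take the infimum over $g$.
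\end{proof}

\subsection{Proof of Corollary \ref{cor.rate}}\label{pf.cor}
\begin{proof}
The error never exceeds $4M^2$, so we may assume $\cR_n<1$. In particular $T<n$. For a subspace $V$ of dimension at most $k$, the projection $P_Vf$ belongs to $\cG_k$.

If $k\ge A$, a maximal $(A/k)^{1/d_1}$-separated subset of $\cM$ has at most $k$ points. Let $V$ be spanned by the values of $f$ at these points, and take $g=P_Vf$. If $k<A$, take $g=0$. In both cases
\begin{equation}\label{eq.auto}
\inf_{g\in\cG_k}\|f-g\|_\rho^2\le M^2(A/k)^{2/d_1}.
\end{equation}

First let $k=n\wedge\lceil(n/T)^{d_1/(2+d_1)}\rceil$, with $k=n$ if $T=0$. Then \eqref{eq.auto} and $\Lambda_k\le T$ give
\[
\cE_k(f)\le C\big[(T/n)^{\frac2{2+d_1}}+n^{-2/\bar d}\big].
\]
Next let $k=n\wedge d_2$. The infimum in \eqref{eq.oracle} is at most $\zeta^2$ if $k=d_2$, and at most $Cn^{-2/\bar d}$ if $k=n$. Hence
\[
\cE_k(f)\le C\big[(\Lambda_{d_2}/n)^{\frac2{2+d_1}}+d_2T/n+\zeta^2+n^{-2/\bar d}\big].
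\]
Choose the $k$ with the smaller bracket and apply Theorem \ref{thm.gen}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.ls}}\label{pf.ls}
\begin{proof}
Fix $g$, $v^*$ and $\cE$ as in Appendix \ref{pf.gen}. Define $\beta_a$ and $Z_a$ as there, with the sets $I_a$ in place of the groups. By Theorem \ref{thm.approx}, estimator (a) minimizes $\|v-\bar y^\circ\|_n$ over $\cV_k$.

Let $\widetilde v$ be either this minimizer or the low-rank approximation in (b), and put $w=\widetilde v-v^*$. In both cases $w$ has rank at most $2k$ and $\|\widetilde v-\bar y^\circ\|_n\le\|v^*-\bar y^\circ\|_n$. As is usual in reduced-rank regression \cite{BSW}, we deduce $\|w\|_n^2\le2\langle w,\bar y^\circ-v^*\rangle_n$. Therefore
\[
\|w\|_n\le2\|\beta\|_n+2\sqrt{\Xi/n},\qquad\text{where }\Xi=\max_{\operatorname{rank}P\le2k}\sum_a\|PZ_a\|^2 .
\]
The term $\|\beta\|_n^2$ obeys the bound for ${\rm T_1}$.

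In (b), projection onto $\cV_{D_2}$ does not increase the distance to $v^*$. It also keeps the entries in $V=\operatorname{span}\{\widetilde v_a\}$. Indeed, applying $P_V$ to each entry maps $\cV_{D_2}$ into itself without increasing the distance to $\widetilde v$, and the nearest point is unique. So $\widehat v\in\cV_k$.

It remains to bound $\EE\Xi$, which we do conditionally on the inputs. We always have $\EE\Xi\le NT$. Now assume the sub-Gaussian condition. Let $\Pi$ project onto the leading $k\wedge D_2$ eigenvectors of $\Sigma$, and put $Y_u=(I-\Pi)\sum_au_aZ_a$ for unit vectors $u\in\RR^N$. Then
\[
\Xi\le2\sum_a\|\Pi Z_a\|^2+4k\max_u\|Y_u\|^2,\qquad\EE\sum_a\|\Pi Z_a\|^2\le N\Lambda_k .
\]
Let $\lambda=\lambda_{k+1}\le\Lambda_k/k$. If $\lambda=0$, then $Y_u=0$. Otherwise, with an independent standard Gaussian vector $\gamma$,
\[
\EE e^{\|Y_u\|^2/(4\lambda)}=\EE e^{\langle\gamma,Y_u\rangle/\sqrt{2\lambda}}\le\prod_{l>k}\Big(1-\frac{\lambda_l}{2\lambda}\Big)^{-1/2}\le e^{T/(2\lambda)} .
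\]
The unit sphere has a $1/2$-net with at most $5^N$ points, and $\max_u\|Y_u\|$ is at most twice the maximum over the net. Jensen's inequality gives $\EE\max_u\|Y_u\|^2\le16\lambda N\log5+8T$. Hence $\EE\Xi\le C(N\Lambda_k+kT)$.

Since $N\le A2^{Sd_1}$, we obtain \eqref{eq.emp} under the sub-Gaussian condition. In general we obtain it with $T$ in place of $\Lambda_k$. The last step of Appendix \ref{pf.gen} applies unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm.adapt}}\label{pf.adapt}
\begin{proof}
Let $\Theta$ be the set of pairs $(S,2^j)$ with integers $0\le S,j\le\lceil\log_2n\rceil$. For each $\theta=(S,k)\in\Theta$, compute the minimizer $\widehat v^\theta$ of \eqref{eq.loss} from the first $n$ observations. Write $(x_i',y_i')$ for the other $n$ observations, $\xi'_i$ for their noise, and $\|\cdot\|_{n'}$ for their empirical norm.

Kirszbraun's theorem states that an $M$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $M$-Lipschitz extension to the whole space. Use it to extend $c_a\mapsto\widehat v^\theta_a$ to the points $x_i'$, with values in the span of the $\widehat v^\theta_a$. Project the values onto the ball of radius $M$, and call the result $G_\theta$. This step does not use the $y_i'$.

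Let $\widehat\theta$ minimize $\sum_i\|G_\theta(x_i')-y_i'\|^2$. The estimator $\widehat F$ is the network of Theorem \ref{thm.approx} whose anchors are the distinct points $x_i'$ and whose values are $G_{\widehat\theta}(x_i')$.

Fix $k\le n$ and $g\in\cG_k$, and define $\cE$ as before. Let $k'\in[k,2k)$ be a power of two, and put $\theta_*=(S_{k'},k')\in\Theta$. Note that $g\in\cG_{k'}$ and $\Lambda_{k'}\le2\Lambda_k$. The function \eqref{eq.phi} for $\theta_*$ depends only on the first sample, and it bounds $\|G_{\theta_*}-g\|$ at each $x_i'$. By \eqref{eq.phibound}, $\EE\|G_{\theta_*}-f\|_{n'}^2\le C\cE$.

With the convention $0/0=0$, put
\[
U=\max_{\theta\in\Theta}\frac{|\langle\xi',G_\theta-G_{\theta_*}\rangle_{n'}|}{\|G_\theta-G_{\theta_*}\|_{n'}} .
\]
Each ratio has second moment at most $\lambda_1/n$. Since $\lambda_1/n\le n^{-1/2}$,
\[
\EE U^2\le(2+\log_2n)^2\,\lambda_1/n\le C(\lambda_1/n)^{\frac2{2+d_1}}\le C\cE .
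\]
Let $e=\|G_{\widehat\theta}-f\|_{n'}$ and $e_*=\|G_{\theta_*}-f\|_{n'}$. The definition of $\widehat\theta$ gives $e^2\le e_*^2+2U(e+e_*)$, so $e\le e_*+2U$. Therefore $\EE\|G_{\widehat\theta}-g\|_{n'}^2\le C\cE$.

By \eqref{eq.stable}, $\|\widehat F(x)-g(x)\|$ is at most
\[
\min_i\big(\|G_{\widehat\theta}(x'_i)-g(x'_i)\|+4M\|x-x_i'\|\big).
\]
Lemma \ref{lem.pop}, applied to this function and the second sample, gives $\EE\|\widehat F-g\|_\rho^2\le C\cE$. This proves the first claim. The second follows from the bounds on $\cE_k(f)$ in Appendix \ref{pf.cor} and from $\sup\|\widehat F\|\le M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}\label{pf.lower}
\begin{proof}
Here $c>0$ depends only on $d_1,A_0,M$. We use Assouad's method \cite[Chapter 2]{Tsy} in the following form. Let $f_\omega=\sum_\iota\omega_\iota h_\iota$, with signs $\omega_\iota$ and functions $h_\iota$ that are orthogonal in $L^2(\rho)$. Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Then every estimator satisfies
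\begin{equation}\label{eq.assouad}
\max_\omega\EE\|\widehat F-f_\omega\|_\rho^2\ge\tfrac14\sum_\iota\|h_\iota\|_\rho^2 .
\end{equation}
Indeed, for uniformly random $\omega$, the sign of $\langle\widehat F,h_\iota\rangle_\rho$ differs from $\omega_\iota$ with probability at least $1/4$. By Bessel's inequality, each such error contributes at least $\|h_\iota\|_\rho^2$ to the loss.

\medskip\noindent{\bf A family of bumps.}
For an integer $N\ge1$, let $r=\frac14(A_0N)^{-1/d_1}$. A ball of radius $4r$ centered in $\cM$ has $\rho_0$-measure at most $1/N$. Hence there are $4r$-separated points $z_1,\dots,z_N\in\cM$. The functions $\psi_a(x)=(1-\|x-z_a\|/r)_+$ have disjoint supports, and regularity gives
\[
c/N\le\|\psi_a\|_{\rho_0}^2\le\rho_0(B(z_a,r))\le1/N .
\]
Let $e_l$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_l$.

\medskip\noindent{\bf The terms due to noise.}
Assume $T>0$. For $m\ge1$ and $0\le\varepsilon\le Mr/2$, define
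\[
f_\omega=\varepsilon\sum_{a=1}^N\ \sum_{l\le m,\ \lambda_l>0}\omega_{al}\sqrt{\lambda_l/\Lambda_m}\ \psi_ae_l .
\]
This map is bounded by $\varepsilon$ and is $(2\varepsilon/r)$-Lipschitz. Its values span at most $N\wedge m$ dimensions. It therefore belongs to $\cH(d_2,\zeta)$ if $N\wedge m\le d_2$ or if $\varepsilon\le\zeta$.

Changing $\omega_{al}$ gives the Kullback--Leibler divergence $2n\varepsilon^2\|\psi_a\|_{\rho_0}^2/\Lambda_m$. This is at most $1/2$ when $\varepsilon^2\le N\Lambda_m/(4n)$. Pinsker's inequality and \eqref{eq.assouad} then give an error of at least $c\varepsilon^2$. Taking $\varepsilon$ as large as these conditions allow, we get
\begin{align}
\mathfrak R(\rho_0)&\ge c\min\{N^{-2/d_1},\ N\Lambda_m/n\}&&\text{if }N\wedge m\le d_2,\label{eq.low1}\\
\mathfrak R(\rho_0)&\ge c\min\{N^{-2/d_1},\ NT/n,\ \zeta^2\}&&\text{for every }N.\label{eq.low2}
\end{align}

For $t>0$, put $N(t)=\lceil(n/t)^{d_1/(2+d_1)}\rceil$ and $\chi(t)=1\wedge(t/n)^{2/(2+d_1)}$. Then $N(t)^{-2/d_1}\ge c\chi(t)$ and $N(t)t/n\ge\chi(t)$. We make three choices.
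\begin{itemize}
\item In \eqref{eq.low1}, taking $m=d_2$ and $N=N(\Lambda_{d_2})$ gives $c\chi(\Lambda_{d_2})$.
\item In \eqref{eq.low1}, taking $m=D_2$ and $N=d_2\wedge N(T)$ gives $c\min\{\chi(T),d_2T/n\}$.
\item In \eqref{eq.low2}, taking $N=N(T)$ gives $c\min\{\chi(T),\zeta^2\}$.
\end{itemize}
Averaging the three bounds yields
\begin{equation}\label{eq.low3}
\mathfrak R(\rho_0)\ge c\min\Big\{1,\ (T/n)^{\frac2{2+d_1}},\ (\Lambda_{d_2}/n)^{\frac2{2+d_1}}+d_2T/n+\zeta^2\Big\}.
\end{equation}
This inequality is trivial when $T=0$.

\medskip\noindent{\bf The term due to sampling.}
Take $N=2n$ and $f_\omega=\frac{Mr}2\sum_a\omega_a\psi_ae_1\in\cG_1$. The sign $\omega_a$ affects the data only if some input falls in $B(z_a,r)$, which has probability at most $1/2$. By \eqref{eq.assouad}, $\mathfrak R(\rho_0)\ge cn^{-2/d_1}$. Together with \eqref{eq.low3}, this proves the theorem for $d_1\ge2$.

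For $d_1<2$, take $N=2$. Let $\rho$ give mass $1/(2n)$ to $z_1$ and the remaining mass to $z_2$. The same argument for the two maps $\pm\frac{Mr}2\psi_1e_1$ gives $\mathfrak R(\rho)\ge c/n$. Together with \eqref{eq.low3}, this completes the proof.
\end{proof}

\section{Proofs of the lemmas}\label{pf.lemmas}

\begin{proof}[Proof of Lemma \ref{lem.multi}]
(i) Fix an integer $l\ge1$. Let $r_i$ be the largest $r\in[0,1]$ for which at most $l$ indices $j$ satisfy $\|z_j-z_i\|<r$. Among the indices with $r_i>0$, repeatedly select a remaining index $i$ with the largest $r_i$, and delete all remaining $j$ with $\|z_j-z_i\|<r_i$. Each step deletes at most $l$ indices, including $i$, and none of them has a larger radius than $i$. The selected points and radii form a family as in Definition \ref{def.pack}. Hence $\sum_ir_i^{\bar d}\le\sum_ir_i^{d_1}\le lA$, and H\"older's inequality gives
\[
\sum_ir_i^2\le m^{1-2/\bar d}(lA)^{2/\bar d}\le lA\,m^{1-2/\bar d}.
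\]

Suppose $z_i$ is the center of a cell $R\in\cP_s$ with $|R|=l$. Every $j$ with $\|z_j-z_i\|<2^{-s-1}$ belongs to $R$, so $2^{-s}\le2r_i$. Therefore
\[
\sum_{s\ge0}4^{-s}\,\big|\{R\in\cP_s:|R|=l\}\big|\le\sum_i\ \sum_{s:\,2^{-s}\le2r_i}4^{-s}\le\frac{16}3\sum_ir_i^2\le\frac{16}3\,lA\,m^{1-2/\bar d}.
\]
Multiply by $le^{-\gamma l}$ and sum over $l$.

(ii) By scaling we may take $K=1$. Let $s\ge0$ and $t\in[2^{1-s},2^{2-s})$. On each cell of $\cP_s$ the values $\varphi_i$ differ by at most $t$. So a cell that meets $\{\varphi>2t\}$ is contained in $\{\varphi>t\}$. Summing over these cells gives
\[
\nu\{\varphi>2t\}\le\mu\{\varphi>t\}+\sum_{R\in\cP_s}\big(\nu(R)-\mu(R)\big)_+ .
\]
Multiply by $8t$ and integrate over $t\in(0,4)$. The left side becomes $\sum_i\nu_i\varphi_i^2$, and the first term on the right becomes $4\sum_i\mu_i\varphi_i^2$. The integral of $8t$ over $[2^{1-s},2^{2-s})$ is $48\cdot4^{-s}$, which gives the last term.
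\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.pop}]
Let $W$ be the supremum of $\|\varphi\|_\rho^2-12\|\varphi\|_n^2$ over the compact class of $1$-Lipschitz functions $\varphi:\cM\to[0,1]$. Then $W\ge0$, and only the bound on $\EE W$ needs proof.

Draw $z_1,\dots,z_{2n}$ independently from $\rho$. Use independent fair coins to mark one index in each pair $\{2i-1,2i\}$. The marked and unmarked points are two independent samples of size $n$. By Jensen's inequality,
\[
n\,\EE W\le\EE\sup_\varphi\Big(\sum_{i\text{ unmarked}}\varphi(z_i)^2-12\sum_{i\text{ marked}}\varphi(z_i)^2\Big).
\]
Condition on the list, which fixes its partitions $\cP_s$. Apply Lemma \ref{lem.multi}(ii), where $\nu$ gives mass $1$ to each unmarked index and $\mu$ gives mass $3$ to each marked index. If a cell $R$ has $U_R$ marked indices, then $\nu(R)-\mu(R)=|R|-4U_R$.

The variable $U_R$ has mean $|R|/2$. It is a constant plus a sum of at most $|R|$ independent Bernoulli variables. Hoeffding's inequality gives $\PP(U_R<|R|/4)\le e^{-|R|/8}$, and so
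\[
\EE\big(\nu(R)-\mu(R)\big)_+\le|R|e^{-|R|/8}.
\]
By Lemma \ref{lem.multi}(i), $n\,\EE W\le48\,C_{1/8}A(2n)^{1-2/\bar d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.barrier}]
If $T=0$, take all $b_j=0$. Otherwise let $\kappa=4/\delta$ and
\[
X_j=\kappa(TI+j\Sigma)-\sum_{l\le j}(1-b_l)Z_lZ_l^\top .
\]
We choose the $b_j$ in turn so that $X_j\succ0$ and $\tr(\Sigma X_j^{-1})\le1/\kappa$. Both properties hold for $j=0$, and $X_J\succ0$ implies the required matrix inequality.

Suppose they hold for $j-1$. Put $H=X_{j-1}+\kappa\Sigma$ and $\vartheta=\tr(\Sigma H^{-1}\Sigma H^{-1})>0$. The matrix $Y=\kappa H^{-1/2}\Sigma H^{-1/2}$ satisfies $0\preceq Y\prec I$, so $(I-Y)^{-1}\succeq I+Y$. Equivalently, $X_{j-1}^{-1}\succeq H^{-1}+\kappa H^{-1}\Sigma H^{-1}$. Therefore
\begin{equation}\label{eq.pot}
\tr(\Sigma H^{-1})+\kappa\vartheta\le\tr(\Sigma X_{j-1}^{-1})\le1/\kappa .
\end{equation}
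Set $b_j=0$ if
\[
Z_j^\top H^{-1}Z_j\le\tfrac12\qquad\text{and}\qquad Z_j^\top H^{-1}\Sigma H^{-1}Z_j\le\tfrac12\kappa\vartheta,
\]
and set $b_j=1$ otherwise. Given the past, the two quadratic forms have means at most $1/\kappa$ and $\vartheta$. By Markov's inequality, $b_j=1$ has conditional probability at most $2/\kappa+2/\kappa=\delta$.

If $b_j=1$, then $X_j=H$ and both properties follow from \eqref{eq.pot}. If $b_j=0$, then $X_j=H-Z_jZ_j^\top\succeq H/2\succ0$. The Sherman--Morrison formula and \eqref{eq.pot} give
\[
\tr(\Sigma X_j^{-1})=\tr(\Sigma H^{-1})+\frac{Z_j^\top H^{-1}\Sigma H^{-1}Z_j}{1-Z_j^\top H^{-1}Z_j}\le\tr(\Sigma H^{-1})+\kappa\vartheta\le1/\kappa .
\]
This completes the induction.
\end{proof}

\end{document}
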